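# A Tight 7/6 Bound on the Additive Price of Stochastic Privacy for Diversified Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Under stochastic privacy, a service selects up to $B$ users and promises each user a selection probability of at most $r$. We determine the worst-case cost of this promise when similar users can stand in for one another. Suppose that the utility is monotone and submodular, that a user adds at most $\Upsilon$ times their distance to the selected set, and that each member of an optimal set has $1/r$ users within distance $\alpha$. Then some private lottery loses at most $\frac76\Upsilon\alpha B$ in expectation, however these neighborhoods overlap. An example shows that no private procedure can guarantee a smaller constant as $r\to0$. Given the optimal set, the lottery can be computed efficiently without evaluating the utility.

When that set is not given, a polynomial-time procedure achieves $(1-1/e)(\mathrm{OPT}-\Upsilon\alpha B)$. With $r$ part of the input, this factor is optimal unless $\mathrm{NP}=\mathrm{RP}$. If the neighborhoods hold $\beta/r$ users, the worst-case constant $7/6$ becomes $1+e^{-2\beta+O(\log\beta)}$ for large $\beta$. We also refute the guarantee originally stated for SPGreedy and give a procedure that meets a stronger one.

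## 1 Introduction

An online service can often learn what it needs from the logs of a few well-chosen users. Singla, Horvitz, Kamar and White (2014) proposed *stochastic privacy* for this setting: each user receives a bound $r$ on the probability of being logged. The bound is costly when one user is irreplaceable, since only an $r$ fraction of that user's value can be collected. It should be cheap when valuable users have many close substitutes.

Singla et al. made this intuition quantitative with a metric on users and two parameters of the utility, *smoothness* $\lambda$ and *diversification* $\Upsilon$. Their analysis builds on the use of Lipschitz utilities and dense neighborhoods by Mirzasoleiman et al. (2013). For RandGreedy, they bound the loss using $\lambda\alpha B$, provided that the optimal users have disjoint $\alpha$-neighborhoods of logarithmically more than $1/r$ users. For SPGreedy, they allow overlapping neighborhoods of $1/r$ users around the greedy set and state a loss of $(2\lambda+\Upsilon)\alpha B$. They give no lower bound under these assumptions.

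The closest other work concerns facility location. The rounding methods of Chudak and Shmoys (2003) and Harris et al. (2018) open facilities with prescribed probabilities and keep each client within expected distance $(1+2/e)\alpha$. In our setting they give a loss of $(1+2/e)\Upsilon\alpha B\approx1.736\,\Upsilon\alpha B$, the best bound we know to follow from earlier work. Harris et al. also show that $1+2/e$ is optimal for efficient algorithms that control distances. Tang and Yuan (2023) approximate the best lottery under constraints on expected group counts, whereas we compare lotteries with the unconstrained optimum.

We show that utility is easier to preserve than distance. If one substitute is close to many valuable users, those users must be largely redundant. It is enough for each substitute to represent at most two of them, which turns the selection into a matching problem.

We assume unit costs and a monotone submodular utility throughout. Our contributions are:

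- A private rounding procedure that loses at most $\frac76\Upsilon\alpha B$ when each user to be replaced has $1/r$ users within distance $\alpha$, and an example showing that $7/6$ is optimal as $r\to0$.
- A polynomial-time guarantee of $(1-1/e)(\mathrm{OPT}-\Upsilon\alpha B)$ when the optimal users have such neighborhoods, with matching hardness for variable $r$ unless $\mathrm{NP}=\mathrm{RP}$.
- The exact exponential rate at which the cost of overlap vanishes as the neighborhoods become denser.
- A counterexample to the stated guarantee for SPGreedy.

## 2 Stochastic Privacy Overview

### 2.1 Users and Utility

Let $W$ be a finite set of users. The utility $f:2^W\to\mathbb R_{\ge0}$ is monotone and submodular. We write $f(A\mid S)=f(A\cup S)-f(S)$ and omit braces around single users. Our examples are *coverage functions*: each user covers some weighted items, and $f(S)$ is the total weight covered by $S$.

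User $w$ tolerates a risk $r_w\in(0,1]$, and we assume $\sum_w r_w\ge1$. The upper bounds allow individual risks. All lower bounds use a common risk $r$.

### 2.2 Optimization Problem for Selective Sampling

A procedure is *private* if its random output $S$ always has $|S|\le B$ and satisfies $\Pr[w\in S]\le r_w$ for every $w$. It aims to maximize $\mathbb E f(S)$. The benchmark $\mathrm{OPT}=\max_{|S|\le B}f(S)$ ignores privacy. Greedy, which repeatedly adds a user of largest marginal utility, achieves $(1-1/e)\mathrm{OPT}$ but is not private (Nemhauser, Wolsey and Fisher 1978).

### 2.3 Plans and Shares

Let $O$ be a set of at most $B$ *targets*, the users we would select without privacy. A *plan* for $O$ is a matrix $x$ with
$$0\le x_{ow}\le r_w,\qquad \sum_{w\in W}x_{ow}=1\qquad(o\in O).$$
Row $o$ is a distribution over substitutes for $o$. Each row respects the risks by itself, but many rows may use the same substitute. Sampling the rows independently is therefore not private.

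We split users into *shares*, as in the standard splitting of facilities. For user $w$, let $t_1<\dots<t_\ell$ be the distinct positive values of $x_{ow}$, and let $t_0=0$. The $i$th share $j$ of $w$ has owner $w_j=w$, mass $\mu_j=t_i-t_{i-1}$, and target set $E_j=\{o:x_{ow}\ge t_i\}$. Then
$$\sum_{j:\,w_j=w,\ o\in E_j}\mu_j=x_{ow},\qquad \sum_{j:\,o\in E_j}\mu_j=1,\qquad \sum_{j:\,w_j=w}\mu_j=\max_o x_{ow}\le r_w. \tag{1}$$

## 3 Selective Sampling with Stochastic Privacy

We recall SPGreedy and then describe the two procedures that we analyze.

### 3.1 Greedy Selection with Obfuscation: SPGreedy

The procedure of Singla et al. runs for $B$ rounds. Each round finds the remaining user of largest marginal utility and forms the group of the $1/r$ remaining users nearest to that user. It selects a uniform member of the group and discards the whole group.

### 3.2 Obfuscation by Matching: MatchLottery

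We use the following theorem of Edmonds (1965). Non-negative weights on a loopless multigraph are the edge probabilities of some random matching if and only if two conditions hold:

- The weights at each vertex sum to at most $1$.
- The weights inside each odd vertex set $U$ sum to at most $(|U|-1)/2$.

For rational weights, such a matching can be drawn in polynomial time (Grötschel, Lovász and Schrijver 1988).

Put $\kappa_1=1$, $\kappa_2=2/3$, and $\kappa_d=1/(d-1)$ for $d\ge3$.

> **Procedure 1: MatchLottery**
>
> **Input:** targets $O$ and a plan $x$.
>
> 1. Order $O$ uniformly at random. For each share $j$, let $d_j=|E_j|$, and let its *head* $h_j$ be the first member of $E_j$.
> 2. For each share $j$ and each $o\in E_j\setminus\{h_j\}$, create an edge $\{h_j,o\}$ with label $j$ and weight $\kappa_{d_j}\mu_j$. Let $\delta_o$ be the total weight at $o$, and let $\sigma_j=(1-(d_j-1)\kappa_{d_j})\mu_j$.
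> 3. Draw a matching with these edge probabilities. A matching edge labeled $j$ *assigns* both its endpoints to share $j$.
> 4. Assign each unmatched target $o$ to at most one share $j$ with $h_j=o$, choosing $j$ with probability $\sigma_j/(1-\delta_o)$.
>
> **Output:** $S=\{w_j:\text{some target is assigned to }j\}$.

Scaling graph edges by $2/3$ is a standard way to meet the odd-set conditions. Matchings have also been used for small sets in set cover (Duh and Fürer 1997). Here larger shares are split into stars, which meet the same conditions without further scaling.

**Lemma 1.** *MatchLottery is well defined and private. Given the order, $h_j$ is assigned to $j$ with probability $\mu_j$. Every other member of $E_j$ is assigned to $j$ with probability $\kappa_{d_j}\mu_j$.*

*Proof.* Share $j$ contributes exactly $\mu_j$ at its head, counting $\sigma_j\ge0$, and at most $\mu_j$ at each other member. By (1), $\delta_o+\sum_{j:h_j=o}\sigma_j\le1$. This verifies the vertex conditions and makes step 4 valid.

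Let $U\subseteq O$ be odd with $|U|\ge3$, and put $a=|E_j\cap U|$. Share $j$ has weight inside $U$ only if $h_j\in U$ and $a\ge2$. For $d_j=2$, that weight is $\frac23\mu_j=\frac a3\mu_j$. For $d_j\ge3$, it is
$$\frac{a-1}{d_j-1}\mu_j\le\frac a{d_j}\mu_j\le\frac a3\mu_j.$$
By (1), the total inside $U$ is at most $|U|/3\le(|U|-1)/2$. So step 3 is valid, and the assignment probabilities follow from steps 3 and 4.

A share is used only when its head is assigned to it. Hence $\Pr[w\in S]\le\sum_{j:w_j=w}\mu_j\le r_w$. Each target is assigned at most once, so $|S|\le|O|\le B$. ∎

### 3.3 Sampling Among the Best Users: TopGreedy

TopGreedy starts from $S=\emptyset$ and runs for $B$ rounds. Each round finds a vector $z$ maximizing $\sum_w z_wf(w\mid S)$ subject to $0\le z_w\le r_w$ and $\sum_w z_w\le B$. It then adds at most one user, choosing $w$ with probability $z_w/B$. This is the Random Greedy algorithm of Buchbinder et al. (2014) with a longer candidate list. A union bound over the rounds shows that it is private.

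## 4 Performance Analysis

We start with an inequality that needs no metric and then add the assumptions of Singla et al. The remaining proofs are in the appendices.

### 4.1 General Case

**Theorem 1.** *For every monotone submodular $f$, every set $O$ of at most $B$ targets and every plan $x$, MatchLottery satisfies*
$$\mathbb E f(S)\ \ge\ f(O)-\sum_{o,w}x_{ow}\Big(f(o\mid w)+\tfrac16 f(w\mid o)\Big).$$
*No private procedure satisfies this inequality on all instances with either coefficient, $1$ or $1/6$, lowered.*

The first term is what a target knows and its substitute does not. It would be lost even if no substitutes were shared. The second term is the entire cost of sharing them.

### 4.2 Smoothness and Diversification Assumptions

Let $D$ be a metric on $W$, and let $N_\alpha(o)=\{w:D(o,w)\le\alpha\}$. The next two definitions are those of Singla et al.

**Definition 1.** The utility is *$\lambda$-smooth* if $|f(S)-f(\widetilde S)|\le\lambda\alpha|S|$ whenever $\widetilde S$ arises by replacing each $s\in S$ with any member of $N_\alpha(s)$. Replacements may coincide.

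**Definition 2.** The utility is *$\Upsilon$-diversified* if $f(w\mid S)\le\Upsilon\min_{s\in S}D(s,w)$ for all $w$ and all nonempty $S$.

By submodularity, it suffices to check Definition 2 for $|S|=1$. The two assumptions are equivalent up to a factor of two.

**Lemma 2.** *An $\Upsilon$-diversified utility is $\Upsilon$-smooth. A $\lambda$-smooth utility is $2\lambda$-diversified.*

Call $O$ *$(\alpha,\beta)$-dense* if $\sum_{w\in N_\alpha(o)}r_w\ge\beta$ for every $o\in O$. With a common risk, each neighborhood must hold at least $\beta/r$ users.

Let $\rho(o)$ be the minimum of $\sum_w x_{ow}D(o,w)$ over valid rows of a plan. A *nearest plan* attains this minimum in every row. For integer $1/r$, the value $\rho(o)$ is the average distance from $o$ to its $1/r$ nearest users, including itself. If $O$ is $(\alpha,1)$-dense, then $\sum_{o\in O}\rho(o)\le\alpha B$.

The *price of privacy* $c(\beta)$ is the infimum of the constants $c$ with the following property. On every instance with an $\Upsilon$-diversified utility and an $(\alpha,\beta)$-dense optimal set, whatever the risks, some private procedure achieves $\mathrm{OPT}-c\Upsilon\alpha B$ in expectation.

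### 4.3 Performance Bounds

**Theorem 2.** *We have $c(1)=7/6$. More precisely:*

*(a) If $f$ is $\Upsilon$-diversified, MatchLottery with a nearest plan achieves $f(O)-\frac76\Upsilon\sum_{o\in O}\rho(o)$. Applied to the output $G$ of Greedy, it runs in polynomial time and achieves*
$$\mathbb E f(S)\ge(1-1/e)\,\mathrm{OPT}-\tfrac76\Upsilon\sum_{s\in G}\rho(s). \tag{2}$$

*(b) For every $r\in(0,1)$ and every $B$ divisible by $3$, there is a $1$-diversified coverage instance with a $(1,1)$-dense optimal set on which every private procedure has*
$$\mathbb E f(S)\le\mathrm{OPT}-\big(\tfrac76-3r\big)B.$$

*(c) For every $c<7/6$, there is an instance, with a tie-breaking rule for Greedy, on which no private procedure satisfies (2) with $c$ in place of $7/6$.*

Parts (b) and (c) place no limit on computation. By Lemma 2, the constant $2\lambda+\Upsilon$ stated for SPGreedy is at least twice the least valid $\Upsilon$. Thus (2) is stronger than that statement, under the same hypothesis.

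When the dense neighborhoods surround an optimal set, the approximation factor $1-1/e$ absorbs the cost of overlap.

**Theorem 3.** *Let $O$ be an optimal set, unknown to the procedure.*

*(a) If $f$ is $\Upsilon$-diversified, TopGreedy achieves $(1-1/e)\big(\mathrm{OPT}-\Upsilon\sum_{o\in O}\rho(o)\big)$. If $f$ is $\lambda$-smooth and $O$ is $(\alpha,1)$-dense with disjoint neighborhoods, it achieves $(1-1/e)(\mathrm{OPT}-\lambda\alpha B)$.*

*(b) Fix $\varepsilon>0$ and a rational $\delta\in(0,1)$, and let $r$ be part of the input. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time private procedure guarantees $(1-1/e+\varepsilon)(\mathrm{OPT}-\alpha B)$ for $1$-diversified coverage instances in which $O$ is $(\alpha,1)$-dense. This holds even with disjoint neighborhoods and $\alpha B=\delta\,\mathrm{OPT}$.*

Denser neighborhoods reduce the cost of overlap, but no fixed density removes it.

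**Theorem 4.** *For every $\beta\ge1$, we have $c(\beta)\le1+8e^{3-2\beta}$. As $\beta\to\infty$,*
$$c(\beta)\ge1+\Omega\!\left(\frac{e^{-2\beta}}{\beta^4\log^2\beta}\right).$$

For small $r$, independent sampling misses a neighborhood with probability about $e^{-\beta}$. Theorem 4 shows that the cost of overlap decays with twice this exponent. Table 1 compares the guarantees.

| Procedure | Neighborhood hypothesis | Utility guarantee |
|---|---|---|
| RandGreedy (Singla et al.) | optimal set; disjoint; $\log(B/\varepsilon)/r$ users each | $(1-1/e)(\mathrm{OPT}-\lambda\alpha B)$ with probability $1-\varepsilon$ |
| SPGreedy (Singla et al.) | greedy set; $1/r$ users each | stated as $(1-1/e)\mathrm{OPT}-(2\lambda+\Upsilon)\alpha B$; see Proposition 1 |
| Greedy, then MatchLottery | greedy set; $1/r$ users each | $(1-1/e)\mathrm{OPT}-\frac76\Upsilon\alpha B$ |
| TopGreedy | optimal set; $1/r$ users each | $(1-1/e)(\mathrm{OPT}-\Upsilon\alpha B)$ |
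| MatchLottery, given an optimal set | optimal set; $1/r$ users each | $\mathrm{OPT}-\frac76\Upsilon\alpha B$ |

*Table 1: Guarantees for a common risk $r$. The last four rows concern expected utility.*

## 5 Worst-Case Instances

### 5.1 Overlapping Neighborhoods

One construction underlies the lower bounds in Theorems 1, 2 and 4. Take $k$-element subsets $H_1,\dots,H_n$ of a set of $m$ *sites*. Suppose that each site lies in at most $d$ subsets, where $d\ge2$. Let $\tau$ be the least number of sites that meet all the subsets. Given $\beta$ and $r$, set $B=n$ and proceed as follows.

- Place $q=\lceil\beta/(kr)\rceil$ users at each site, and add targets $o_1,\dots,o_n$.
- Target $o_i$ covers a *personal* item of weight $1$ and a *shared* item of weight $1/(d-1)$.
- Users at the sites of $H_i$ also cover that shared item, and they are at distance $1$ from $o_i$.
- All other pairs of distinct users are at distance $2$.

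**Lemma 3.** *The utility is $1$-diversified, and the targets form an optimal $(1,\beta)$-dense set. Every random set $S$ with $\Pr[w\in S]\le r$ for all $w$, of any size, satisfies*
$$\mathrm{OPT}-\mathbb E f(S)\ \ge\ (1-r)n+\frac{\tau-\beta m/k-(m+n)r}{d-1}.$$

The extremal case is the *triangle*: three sites, their three pairs, and $\beta=1$. For small $r$, each site can be used about half of the time, so a private procedure uses about $3/2$ sites on average. Two sites are needed to cover all shared items. The procedure therefore loses almost three personal items and half a shared item, or $7/6$ per target.

Adding worthless users at distance $2$ preserves the bound, so these instances can also meet the convention $B\le r|W|$ of Singla et al.

### 5.2 An Instance for SPGreedy

Theorem 3 of Singla et al., in the April 2014 arXiv version, states the SPGreedy bound in Table 1. Its hypothesis constrains only the users chosen by Greedy. After one obfuscation step, however, SPGreedy may pursue entirely different users.

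**Proposition 1.** *For all integers $1/r\ge2$ and $B\ge2$, there is a coverage instance with $\lambda=\Upsilon=1$ on which that bound is at least $(1-1/e)(B+1)-6$, while SPGreedy has expected utility at most $2rB+3$. The bound therefore fails for $r\le1/4$ and $B\ge64$.*

## 6 Discussion

For diversified utilities and neighborhoods of $1/r$ users, the worst-case additive price of stochastic privacy is exactly $\frac76\Upsilon\alpha B$. The extra sixth comes from overlapping neighborhoods, and a triangle is enough to force it.

Several questions remain. We know $c(\beta)$ exactly only at $\beta=1$. In terms of $\lambda$ alone, Lemma 2 and Theorem 2 place the constant between $7/6$ and $7/3$. The instance for Theorem 2(c) uses unequal radii, so it does not settle the best constant when the sum in (2) is replaced by $B$ times a common radius. Finally, our lower bounds use coverage utilities in general metrics. The constant could be smaller for the $k$-medoid utility in the Euclidean plane.

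## References

Buchbinder, N.; Feldman, M.; Naor, J.; and Schwartz, R. 2014. Submodular maximization with cardinality constraints. In *Proc. SODA*.

Carr, R., and Vempala, S. 2002. Randomized metarounding. *Random Structures & Algorithms* 20(3).

Chudak, F. A., and Shmoys, D. B. 2003. Improved approximation algorithms for the uncapacitated facility location problem. *SIAM Journal on Computing* 33(1).

Chung, F. R. K.; Graham, R. L.; Frankl, P.; and Shearer, J. B. 1986. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory A* 43(1).

Chvátal, V. 1979. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research* 4(3).

Duh, R., and Fürer, M. 1997. Approximation of $k$-set cover by semi-local optimization. In *Proc. STOC*.

Edmonds, J. 1965. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards* 69B.

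Feige, U. 1998. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM* 45(4).

Grötschel, M.; Lovász, L.; and Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Harris, D. G.; Li, S.; Pensyl, T.; Srinivasan, A.; and Trinh, K. 2018. Approximation algorithms for stochastic clustering. In *Proc. NeurIPS*. arXiv:1809.02271.

Mirzasoleiman, B.; Karbasi, A.; Sarkar, R.; and Krause, A. 2013. Distributed submodular maximization: Identifying representative elements in massive data. In *Proc. NIPS*.

Nemhauser, G.; Wolsey, L.; and Fisher, M. 1978. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming* 14.

Singla, A.; Horvitz, E.; Kamar, E.; and White, R. 2014. Stochastic privacy. In *Proc. AAAI*. arXiv:1404.5454.

Tang, S., and Yuan, J. 2023. Beyond submodularity: A unified framework of randomized set selection with group fairness constraints. arXiv:2304.06596.

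## Appendix A: Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Let $f$ be $\Upsilon$-diversified. Each $s\in S$ is within $\alpha$ of $\widetilde S$, so
$$f(S)-f(\widetilde S)\le\sum_{s\in S}f(s\mid\widetilde S)\le\Upsilon\alpha|S|.$$
The reverse difference is bounded in the same way, using $|\widetilde S|\le|S|$.

Now let $f$ be $\lambda$-smooth. Replacing both members of $\{s,w\}$ by $s$ gives $f(w\mid s)\le2\lambda D(s,w)$. ∎

**Proof of Lemma 3.** All nonzero distances are $1$ or $2$, so $D$ is a metric. Every user has utility at most $d/(d-1)\le2$. If $D(o_i,w)=1$, then $f(o_i\mid w)=1$ and $f(w\mid o_i)\le(d-1)/(d-1)=1$. Thus $f$ is $1$-diversified. The targets cover every item, and each has $kq\ge\beta/r$ users at distance $1$.

Each personal item is missed with probability at least $1-r$. Suppose that $S$ misses $u$ shared items. Take the site of each site user in $S$. Also take one site of $H_i$ whenever $o_i\in S$ or the $i$th shared item is missed. These sites meet every $H_i$, so $u\ge\tau-|S|$. Finally,
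$$\mathbb E|S|\le r(mq+n)\le\beta m/k+(m+n)r.$$
Adding the two losses gives the bound. ∎

## Appendix B: Proof of Theorem 1

We first prove an accounting lemma. Fix an order of $O$, and define
$$\Delta_o=f(o\mid\text{the targets before }o),\qquad g(o,w)=\max\{0,\ \Delta_o-f(o\mid w)\}.$$
The chain rule and submodularity give
$$f(A)\ge f(\emptyset)+\sum_{o\in A}\Delta_o\quad(A\subseteq O),\qquad\text{with equality for }A=O. \tag{3}$$

**Lemma 4.** *(i) If each member $o$ of a set $A\subseteq O$ is given a user $w(o)\in S$, then $f(S)\ge f(\emptyset)+\sum_{o\in A}g(o,w(o))$.*

*(ii) If $h$ is the first member of $E\subseteq O$, then $\sum_{o\in E\setminus\{h\}}g(o,w)\le f(w\mid h)$ for every user $w$.*

*Proof.* For (i), let $P=\{o\in A:g(o,w(o))>0\}$. Then
$$f(S)\ge f(S\cup P)-\sum_{o\in P}f(o\mid S)\ge f(P)-\sum_{o\in P}f(o\mid w(o)),$$
and (3) finishes the proof.

For (ii), let $P=\{o\in E\setminus\{h\}:g(o,w)>0\}$. Since $h$ precedes all of $P$,
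$$\sum_{o\in P}\Delta_o\le f(P\mid h)\le f(w\mid h)+f(P\mid\{h,w\})\le f(w\mid h)+\sum_{o\in P}f(o\mid w).$$
Subtract the last sum from both sides. ∎

**Proof of Theorem 1.** Condition on the order. Lemma 1 and Lemma 4(i) give
$$\mathbb E[f(S)\mid\text{order}]\ge f(\emptyset)+\sum_j\mu_j\sum_{o\in E_j}g(o,w_j)-\sum_j\mu_j(1-\kappa_{d_j})\sum_{o\in E_j\setminus\{h_j\}}g(o,w_j).$$
By (1) and (3), the first two terms sum to at least $f(O)-\sum_{o,w}x_{ow}f(o\mid w)$. By Lemma 4(ii), the subtracted term is at most $\sum_j\mu_j(1-\kappa_{d_j})f(w_j\mid h_j)$.

Now average over the order. The head $h_j$ is uniform in $E_j$, so the subtracted term has expectation at most
$$\sum_j\mu_j\,\frac{1-\kappa_{d_j}}{d_j}\sum_{o\in E_j}f(w_j\mid o). \tag{4}$$
The factor $(1-\kappa_d)/d$ is $0$ for $d=1$ and $1/6$ for $d=2$. For every integer $d\ge3$,
$$\frac16-\frac{1-\kappa_d}{d}=\frac16-\frac{d-2}{d(d-1)}=\frac{(d-3)(d-4)}{6d(d-1)}\ge0.$$
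By (1), expression (4) is therefore at most $\frac16\sum_{o,w}x_{ow}f(w\mid o)$. This proves the inequality.

For optimality, take the triangle, but give personal items weight $a$ and shared items weight $a'$. Let each row of $x$ be uniform on the $2q$ users at distance $1$ from its target. Then
$$\sum_{o,w}x_{ow}f(o\mid w)=3a,\qquad\sum_{o,w}x_{ow}f(w\mid o)=3a'.$$
The count in the proof of Lemma 3 shows that every private procedure loses at least $3a(1-r)+a'(\frac12-6r)$. Set $a'=0$ or $a=0$, and let $r\to0$. ∎

## Appendix C: Proof of Theorem 2

**Part (a).** Both $f(o\mid w)$ and $f(w\mid o)$ are at most $\Upsilon D(o,w)$, so Theorem 1 gives the first claim. Inequality (2) follows from $f(G)\ge(1-1/e)\mathrm{OPT}$.

**Part (b).** Apply Lemma 3 to $B/3$ disjoint triangles. Here $n=m=B$, $k=d=2$, $\tau=2B/3$ and $\beta=1$. The loss is at least
$$(1-r)B+\tfrac23B-\tfrac12B-2rB=\big(\tfrac76-3r\big)B.$$
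Together with part (a), this gives $c(1)=7/6$.

**Part (c).** We embed triangles in the standard tight example for Greedy. We may assume $c\ge0$. Let $B=3p$ with $p\ge2$. For $i=1,\dots,p$, take a triangle instance and multiply its weights and distances by
$$a_i=\frac1{6p}\Big(1-\frac1p\Big)^{i-1}.$$
Triangle $i$ has total weight $6a_i$. Together the triangles weigh $Q=1-(1-1/p)^p$. Add one more item of weight $1-Q$.

Cut every item into $B$ equal pieces. Add $B$ new users, the $t$th of whom covers the $t$th piece of every item. Set all distances not yet defined to $1$. The utility is still $1$-diversified, and the new users show that $\mathrm{OPT}=1$.

Once triangles $1,\dots,i-1$ are covered, the uncovered weight is $6pa_i$, and every user has marginal utility at most $2a_i$. Each target of triangle $i$ has marginal utility exactly $2a_i$ until it is selected. With ties favoring targets, Greedy therefore selects all $3p$ targets. For this set $G$, we have $\sum_{s\in G}\rho(s)\le3\sum_i a_i=Q/2$.

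Under any private procedure, the new users add at most $r$ in expectation. Applying Lemma 3 to each triangle gives
$$\mathbb E f(S)\le r+Q-\big(\tfrac76-3r\big)\frac Q2.$$
As $p\to\infty$ and $r\to0$, the right side tends to $(1-1/e)(1-\frac7{12})$. The proposed guarantee is at least $1-1/e-cQ/2$, which tends to the larger value $(1-1/e)(1-\frac c2)$. ∎

## Appendix D: Proof of Theorem 3

**Part (a).** We show that every set $S$ admits a feasible vector $z$ with
$$\sum_w z_wf(w\mid S)\ge V-f(S), \tag{5}$$
where $V$ is the quantity multiplied by $1-1/e$ in the claim.

For the first claim, take a nearest plan for $O$ and put $z_w=\max_o x_{ow}$. This is feasible, because $z_w\le r_w$ and $\sum_w z_w\le|O|$. Apply (3) to the function $f(\cdot\mid S)$ and average using (1). This gives the first inequality below, a form of Shearer's inequality (Chung et al. 1986):
$$
\begin{aligned}
f(O\mid S)&\le\sum_j\mu_jf(E_j\mid S)\\
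&\le\sum_j\mu_j\Big(f(w_j\mid S)+\sum_{o\in E_j}f(o\mid w_j)\Big)\\
&\le\sum_wz_wf(w\mid S)+\Upsilon\sum_{o\in O}\rho(o).
\end{aligned}
$$
Since $f(O\mid S)\ge\mathrm{OPT}-f(S)$, inequality (5) follows.

For the second claim, take a plan whose row $o$ is supported on $N_\alpha(o)$. Disjointness makes $z_w=\sum_o x_{ow}$ feasible. Form $T$ by drawing one user from each row. Smoothness gives $f(T)\ge V$, so
$$\sum_wz_wf(w\mid S)=\mathbb E\sum_{w\in T}f(w\mid S)\ge\mathbb Ef(T)-f(S)\ge V-f(S).$$

By (5), each round of TopGreedy gains at least $(V-f(S))/B$ in conditional expectation. If $V\ge0$, the final value is at least $(1-(1-1/B)^B)V\ge(1-1/e)V$. If $V<0$, the claim is trivial.

**Part (b).** Feige (1998) proved that the following two cases are NP-hard to distinguish, given sets $A_1,\dots,A_\ell$ and $B\le\ell$:

- Some $B$ sets cover the universe.
- Every $B$ sets cover at most a fraction $1-1/e+\varepsilon/2$ of it.

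Give the universe total weight $1$. Put $\theta=\delta/(1-\delta)$, $\alpha=\theta/B$, and $1/r=\lceil4\ell\theta/\varepsilon\rceil$. For each $A_i$, create a group of $1/r$ users covering $A_i$. One member also covers a personal item of weight $\alpha$. Distances are $\alpha$ within groups and $1+\alpha$ between groups. The utility is $1$-diversified.

In the first case, $\mathrm{OPT}=1+\theta$. An optimal set takes the distinguished users of $B$ covering groups, and it satisfies all the stated hypotheses. A procedure with the proposed guarantee achieves at least $1-1/e+\varepsilon$. By privacy, personal items contribute at most $\ell r\alpha\le\varepsilon/4$ in expectation.

The covered fraction of the original universe thus has mean at least $1-1/e+3\varepsilon/4$. It exceeds $1-1/e+\varepsilon/2$ with probability at least $\varepsilon/4$. This never happens in the second case, so $\mathrm{NP}=\mathrm{RP}$. ∎

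## Appendix E: Proof of Theorem 4

### Upper bound

If $\Upsilon\alpha=0$, use Theorem 2(a). Otherwise scale $f$ so that $\Upsilon\alpha=1$. Let $O$ be an optimal $(\alpha,\beta)$-dense set. Choose the plan whose row $o$ is proportional to $r_w$ on $N_\alpha(o)$. The shares of $w$ then have total mass at most $r_w/\beta$, so we may use each share $j$ with probability $\beta\mu_j$.

Fix any order of $O$, and put $b_o=\max\{0,\Delta_o-1\}$. For $o\in E_j$, we have $b_o\le g(o,w_j)$. Lemma 4(ii) therefore gives
$$\sum_{o\in E_j\setminus\{h_j\}}b_o\le1.$$
Call a target a *leader* if it is the head of every share containing it. Every other target has $b_o\le1$. Let $E'_j$ be the set of non-leaders in $E_j$. Then $\sum_{o\in E'_j}b_o\le2$.

Put $\gamma=\beta-1$. For a family $F$ of shares, let $L(F)$ be the total $b$-weight of the non-leaders that lie in no share of $F$.

**Claim.** *There is a random family $F$ with $\Pr[j\in F]\le\gamma\mu_j$ for all $j$ and $\mathbb EL(F)\le8e^{1-2\gamma}B$.*

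The claim suffices. Each leader chooses one of its shares, taking $j$ with probability $\mu_j$. Add these shares to $F$. A share contains at most one leader, so each share is now present with probability at most $\beta\mu_j$. For each target lying in a present share, select the owner of one such share. The resulting procedure is private. By Lemma 4(i) and (3),
$$f(S)\ge f(\emptyset)+\sum_{o\in O} b_o-L(F)\ge\mathrm{OPT}-B-L(F).$$
Since $8e^{1-2\gamma}=8e^{3-2\beta}$, the upper bound follows.

*Proof of the claim.* We use linear programming duality, as in Carr and Vempala (2002). It suffices to find, for all prices $p_j\ge0$, a family $F$ with
$$\sum_{j\in F}p_j+L(F)\le\gamma\sum_j\mu_jp_j+8e^{1-2\gamma}B. \tag{6}$$
We do this by greedy charging in the manner of Chvátal (1979), after inflating the weights.

Put $\eta=4e^{1-\gamma}$, and give each non-leader the weight $v_o=b_o+\eta$. The *ratio* of share $j$ is $p_j$ divided by the uncovered $v$-weight in $E'_j$, and is infinite if that weight is zero. While some ratio is below $1$, add a share of least ratio to $F$. Charge each newly covered target $y_o=v_o\cdot\text{ratio}$. At the end, charge each uncovered non-leader $y_o=v_o$. The left side of (6) is at most $\sum_o y_o$.

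Fix a share $j$ with $d=|E'_j|\ge1$. List its non-leaders in reverse order of charging, with weights $v_1,\dots,v_d$ and partial sums $V_i=v_1+\dots+v_i$. Just before the $i$th was charged, the first $i$ were all uncovered. Hence
$$y_i\le v_i\min\{1,\ p_j/V_i\}.$$
If $V_d\le4$, then
$$\sum_iy_i\le p_j\Big(1+\ln\frac{V_d}{v_1}\Big)\le p_j\Big(1+\ln\frac4\eta\Big)=\gamma p_j.$$
If $V_d>4$, then $V_d\le2+\eta d$ implies $V_d\le2\eta d$. Splitting the integral below at $t=e^{-\gamma}V_d$ gives
$$\sum_iy_i\le\int_0^{V_d}\min\{1,p_j/t\}\,dt\le e^{-\gamma}V_d+\gamma p_j\le\gamma p_j+8e^{1-2\gamma}d.$$
The last bound thus holds in both cases. Multiply it by $\mu_j$, sum over $j$, and use (1) to obtain (6). ∎

### Lower bound

Since $c$ is nonincreasing, it suffices to treat integers $\beta$. We use a standard random construction of an integrality gap for set cover. Put
$$k=\beta(\beta+2),\qquad m=k(\beta+2),\qquad n=\lfloor e^{\beta+2}k\ln m\rfloor+1.$$
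Choose $H_1,\dots,H_n$ independently and uniformly among the $k$-subsets of $m$ sites. A fixed set of $k$ sites misses $H_i$ with probability
$$\prod_{t=0}^{k-1}\Big(1-\frac k{m-t}\Big)\ge\Big(1-\frac1{\beta+1}\Big)^k\ge e^{-k/\beta}=e^{-(\beta+2)}.$$
The probability that some $k$ sites meet every $H_i$ is at most $m^k\exp(-ne^{-(\beta+2)})<1$. Hence some choice has
$$\tau\ge k+1=\beta m/k+1.$$
Apply Lemma 3 with $d=n$ and let $r\to0$. This gives $c(\beta)\ge1+n^{-2}$, and $n=O(e^\beta\beta^2\log\beta)$. ∎

## Appendix F: Proof of Proposition 1

Put $\eta=B^{-2}$, and take items $y_1,\dots,y_{B-1}$ of weight $2\eta$ each. Form the following groups, each of $1/r$ users.

- **Group $C_0$.** All members cover an item of weight $2$. One member, $s_0$, also covers every $y_i$. Distances within the group are $2/B$.
- **Groups $C_1,\dots,C_{B-1}$.** All members of $C_i$ cover one item of weight $1$, specific to $C_i$. Distances within each group are $2/B$.
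- **Groups $Z_1,\dots,Z_{B-1}$.** One member $z_i$ of $Z_i$ covers $y_i$ and a personal item of weight $1-\eta$. The other members cover nothing. Distances within each group are $2$.

Distances between groups are $3$. Every user has utility at most $3$. Within $C_0$, marginal utilities are at most $2\eta(B-1)\le2/B$. Within $C_i$ for $i\ge1$ they are $0$, and within $Z_i$ they are at most $1+\eta\le2$. Thus $\Upsilon=1$ is valid, and so is $\lambda=1$ by Lemma 2.

Greedy first selects $s_0$. Each $z_i$ then has marginal utility $1-\eta$, so Greedy selects one member of each of $C_1,\dots,C_{B-1}$. The radius in the stated bound is therefore $\alpha=2/B$, and $\mathrm{OPT}\ge B+1$. The bound is at least $(1-1/e)(B+1)-6$.

SPGreedy first draws from $C_0$. With probability $r$ it selects $s_0$, and its final utility is then at most $B+2$. Otherwise each $z_i$ retains marginal utility $1+\eta$. The remaining rounds then draw from $Z_1,\dots,Z_{B-1}$, each gaining $r(1+\eta)$ in expectation. Hence
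$$\mathbb Ef(S)\le r(B+2)+2+r(B-1)(1+\eta)\le2rB+3.\qquad∎$$
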